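# Cooperative Sequential Spectrum Sensing with Bounded Excess Delay over Noisy Reporting Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cooperative spectrum sensing in which secondary users send fixed-size messages, at a limited rate, to a fusion center over noisy memoryless channels. We determine exactly when the average sensing delay can stay within a constant of that of the centralized sequential probability ratio test (SPRT) as the error probabilities vanish. The answer is a single-letter condition on each user's channel. When it holds, a scheme combining block reports with a low-rate tree code has bounded excess delay, without feedback. When it fails for one user, even by equality, every scheme has excess delay $\Omega(\sqrt{|\log\alpha|})$ at balanced error levels, where $\alpha$ is the false alarm probability. Ideal links meet the condition with 1-bit messages at every rate. Hence neither the growing message length nor the bounded log-likelihood ratios required by the theorem of Yilmaz, Moustakides and Wang is necessary. We also find the exact condition under feedback.

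## I. Introduction

A secondary user (SU) in a cognitive radio network may transmit only after establishing that the primary user is absent. Several SUs can reach this decision sooner by reporting to a fusion center (FC). If the FC saw all their observations, the SPRT would minimize the average delay [1]. In practice the reports travel over control channels that are slow and unreliable.

Decentralized tests whose delay matches the optimum in ratio are known [2]. A stronger property, order-2 asymptotic optimality, asks that the *difference* of the delays remain bounded. Fellouris and Moustakides [3] obtained it with 1-bit level-triggered sampling when the observations have continuous paths. Yilmaz, Moustakides and Wang [4, Theorem 2] treated discrete time, with ideal links and bounded log-likelihood ratios (LLRs). For $s$-bit messages sent once per $T$ samples on average, their bound on the excess delay has order

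$$
\frac{|\log\alpha|}{T2^s}+T .
$$

It is bounded only if $s$ grows like $\log|\log\alpha|$. Yilmaz and Wang [5] send a single pulse instead, but need a time resolution that grows like $|\log\alpha|$. Over noisy links, the channel-aware scheme of [6] has delay $|\log\alpha|/\tilde I+O(1)$, where $\tilde I$ is the information per sample that reaches the FC. Any loss of information then makes the excess delay linear in $|\log\alpha|$.

In this paper we keep the message size, the message rate and the time resolution fixed, allow channel noise, and assume only that the LLRs have finite variance. We give a necessary and sufficient condition for order-2 optimality. The main step is to show that a tree code, using a small fraction of the channel, keeps the information loss at the FC from accumulating.

Several ingredients come from earlier work.

- For a fixed sample size, Sreekumar and Gündüz [7] found the error exponents of remote testing over a noisy channel. The largest divergence between two channel letters plays a central role there.
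- Our block reports use the block-structured relaying idea of Ling and Scarlett [8] and the protection of special messages studied in [9].
- The feedback version uses the confirmation step of Yamamoto and Itoh [10].
- Random tree codes were used for joint source-channel coding by Hellman [11], and for tracking unstable processes by Sahai and Mitter [12].
- Quantizing a running sum rather than its increments is the usual error-feedback device.

To our knowledge, bounded excess delay over general noisy links, and the exact condition for it, are new.

Section II states the problem and the channel conditions. Section III describes the scheme, and Section IV gives the main theorems and their consequences. Section V works out an example and Section VI concludes. The two theorems are proved in the appendices.

## II. Problem Formulation and Background

### A. The Centralized Benchmark

SU $k\in\{1,\dots,K\}$ observes i.i.d. samples $y^k_t$ with density $f^k_i$ under hypothesis $\mathsf H_i$, where $\mathsf H_1$ means that the primary user is present. Different SUs observe independent samples. We assume that $f_0^k$ and $f_1^k$ define distinct, mutually absolutely continuous laws, and that $l^k_t=\log(f_1^k/f_0^k)(y^k_t)$ has finite variance under both. Put

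$$
L^k_t=\sum_{j\le t}l^k_j,\qquad I^k_1=\mathsf E_1[l^k_1],\qquad I^k_0=-\mathsf E_0[l^k_1].
$$

A bar denotes a sum over the SUs, as in $\bar L_t$ and $\bar I_i$. We drop the superscript $k$ when discussing one SU.

A test consists of a stopping time $\mathcal T$ and a decision $\delta$. For given $\alpha,\beta\in(0,1/2)$ it must satisfy

$$
\mathsf P_0(\delta=1)\le\alpha,\qquad \mathsf P_1(\delta=0)\le\beta. \tag{1}
$$

Let $\mathsf N_i$ be the infimum of $\mathsf E_i[\mathcal T]$ over all such tests, possibly randomized, that see every observation. An SPRT meeting (1) with equality attains both infima [1]. Wald's lower bound [13, Ch. II] and Lorden's bound on the overshoot [14] give

$$
\frac{(1-\beta)|\log\alpha|-\log2}{\bar I_1}\le\mathsf N_1\le\frac{|\log\alpha|}{\bar I_1}+O(1). \tag{2}
$$

The same holds for $\mathsf N_0$, with $\bar I_0$ in place of $\bar I_1$ and with $\alpha,\beta$ exchanged.

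### B. Decentralized Schemes over Noisy Channels

In each time slot an SU chooses a letter from a finite alphabet that contains an idle letter $0$. Every other letter is a *message*, so the alphabet $\{0,+,-\}$ gives 1-bit messages. The letter $x$ passes through a memoryless channel with output law $W_x$ on an arbitrary space. The channels act independently and may differ between SUs.

We fix $T\ge1$ and impose the following *rate limit*: for every $t$ and every realization, an SU sends at most $t/T$ messages in the first $t$ slots. This is stricter than the average limit in [4].

Without feedback, the letter in slot $t$ depends on the SU's own samples up to time $t$. With feedback, it may also depend on the earlier outputs of that SU's channel. The FC stops and decides using the channel outputs alone. All parties know the slot index, and they may share randomness independent of the samples and the noise.

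Write $d(x,x')=D(W_x\|W_{x'})\in[0,\infty]$ for the Kullback–Leibler divergence. For the converse only, we assume that $\log(dW_x/dW_{x'})$ has variance at most some $v<\infty$ under $W_x$ whenever $d(x,x')<\infty$. This is automatic for finite output alphabets, and it holds for Gaussian channels.

### C. Conditions on the Channel

Call a random letter $X$ *admissible* if $\mathsf P(X\ne0)\le1/T$. For $0\le\theta\le1$ define the continuous convex functions

$$
\varphi(\theta)=\log\int f_0^{\theta}f_1^{1-\theta},\qquad
\psi(\theta)=\theta I_1+(1-\theta)I_0+\varphi(\theta).
$$

We use the convention $0\cdot\infty=0$.

**Condition (C).** There is a pair of admissible letters $(X_0,X_1)$ with

$$
\mathsf E\,d(X_1,X_0)>I_1,\qquad \mathsf E\,d(X_0,X_1)>I_0, \tag{3}
$$

such that for every $\theta\in[0,1]$ some admissible $X$, jointly distributed with the pair, satisfies

$$
\theta\,\mathsf E\,d(X_1,X)+(1-\theta)\,\mathsf E\,d(X_0,X)>\psi(\theta). \tag{4}
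$$

**Condition (F).** The maximum $d_{\max}$ of $\mathsf E\,d(X,X')$ over pairs of admissible letters exceeds $\max\{I_0,I_1\}$.

Here $X_i$ describes the word sent when the data are typical of $\mathsf H_i$. Inequality (4) says that data typical of neither hypothesis can be answered by a word far from both of these words.

Clearly (C) implies (F). Moreover, *(C) holds for every $T$ if $d(x,x')=\infty$ for some pair of letters.* To see this, let $(X_0,X_1)$ equal each of $(x,x')$ and $(x',x)$ with probability $1/(2T)$, and $(0,0)$ otherwise. In (4) take $X=X_0$ if $\theta>0$ and $X=X_1$ if $\theta=0$.

## III. Decentralized Spectrum Sensing via Block Reports and Tree Coding

Time is divided into blocks of $n$ slots, where $n$ does not depend on $\alpha,\beta$. During each block an SU sends two descriptions of the previous block. The first conveys almost all of its Kullback–Leibler information. The second lets the FC recover the remainder later.

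### A. Block Reports at Each SU

**Lemma 1.** *Suppose the SU satisfies (C), or has feedback and satisfies (F). Then there is $\gamma\in(0,1/2)$ with the following property. For every $\epsilon>0$ and all large $n$, a block of $n$ samples can be encoded into at most $(1-\gamma)n$ slots and at most $(1-\gamma)n/T$ messages, so that a finite-valued function $U$ of the outputs satisfies*

$$
D(\mathsf P_i^U\|\mathsf P_{1-i}^U)\ge n(I_i-\epsilon),\qquad i=0,1. \tag{5}
$$

*Proof.* Assume (C). For each $\theta$, inequality (4) survives when $d$ is truncated at a large level $M$, and it then holds on a neighborhood of $\theta$. By compactness, there are $M$ and $\gamma$ such that (3) and (4) hold for all $\theta$ with $\tilde d=(1-2\gamma)\min\{d,M\}$ in place of $d$.

Let $\lambda$ be the LLR of the block, and fix $0<\eta<\min\{I_0,I_1,\epsilon/3\}$. Divide the values of $\lambda/n$ into a top cell $[I_1-\eta,\infty)$, a bottom cell $(-\infty,-I_0+\eta)$, and finitely many intervals of width at most $\eta$ between them. For each cell we find numbers $R_0,R_1$ and an admissible $X$, all independent of $n$, such that

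$$
\mathsf P_i(\text{cell})\le e^{-nR_i},\qquad
R_0+\mathsf E\,\tilde d(X_1,X)\ge I_1-\eta,\qquad
R_1+\mathsf E\,\tilde d(X_0,X)\ge I_0-\eta. \tag{6}
$$

For the top cell take $X=X_1$ and $(R_0,R_1)=(I_1-\eta,0)$. For the bottom cell take $X=X_0$ and $(R_0,R_1)=(0,I_0-\eta)$. For a cell with left endpoint $u$ take

$$
R_0=\max_{\theta\in[0,1]}\{(1-\theta)u-\varphi(\theta)\},\qquad R_1=R_0-u-\eta .
$$

Chernoff's bound and a change of measure give the probability bounds in (6). Also $\theta R_0+(1-\theta)R_1\ge-\varphi(\theta)-\eta$. Hence (4) implies, for every $\theta$,

$$
\max_X\Big\{\theta\big[R_0+\mathsf E\tilde d(X_1,X)-I_1\big]+(1-\theta)\big[R_1+\mathsf E\tilde d(X_0,X)-I_0\big]\Big\}\ge-\eta .
$$

The admissible conditional laws of $X$ given $(X_0,X_1)$ form a compact convex set. The minimax theorem therefore gives one $X$ for which both brackets are at least $-\eta$. This proves (6).

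Choose words $\mathbf x_0,\mathbf x_1$ of length $\lfloor(1-2\gamma)n\rfloor$ whose joint type approximates the law of $(X_0,X_1)$. For each cell choose a word $\mathbf x$ so that the triple approximates $(X_0,X_1,X)$; the top and bottom cells use $\mathbf x_1$ and $\mathbf x_0$. Rounding counts down and padding with idle letters keeps the fraction of messages in each word at most $1/T$. The SU sends the word of its cell.

Stein's lemma states that if $R<D(P\|P')$, there are sets whose $P^m$-probability tends to one and whose $P'^m$-probability is at most $e^{-mR}$. Apply it to each group of positions carrying the same pair of letters in $(\mathbf x_1,\mathbf x)$. We obtain, for each cell, an output set whose probability tends to one under $\mathbf x_1$ and is at most $\exp\{-n(\mathsf E\tilde d(X_1,X)-\eta)\}$ under $\mathbf x$.

Let $F_1$ be the intersection of these finitely many sets. Under $\mathsf H_1$ the top cell occurs with probability tending to one. By (6),

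$$
\mathsf P_1(F_1)\to1,\qquad \mathsf P_0(F_1)=O(e^{-n(I_1-2\eta)}). \tag{7}
$$

Construct $F_0$ symmetrically and set $U=(\mathbf 1_{F_0},\mathbf 1_{F_1})$. Then (5) follows from

$$
D(\mathsf P_1^U\|\mathsf P_0^U)\ge\mathsf P_1(F_1)\,|\log\mathsf P_0(F_1)|-\log2
$$

and its counterpart for $F_0$.

Now assume (F) and feedback. Choose $\gamma$ with $(1-2\gamma)d_{\max}>\max\{I_0,I_1\}$. As above, there are words $\mathbf x,\mathbf x'$ and an output set $F$ whose probability tends to one under $\mathbf x$ and is at most $e^{-n\max\{I_0,I_1\}}$ under $\mathbf x'$.

The SU first sends the sign of $\lambda$ by a repetition code of length $\lfloor\sqrt n\rfloor$. From the outputs, both ends compute the same tentative hypothesis, which is correct with probability tending to one. The SU then sends $\mathbf x$ if $\lambda/n$ lies in the extreme cell of that hypothesis, and $\mathbf x'$ otherwise. Let $F_i$ be the event that the tentative hypothesis is $\mathsf H_i$ and the remaining outputs lie in $F$. Then (7) and its counterpart hold again. ∎

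### B. Tracking the Cumulative LLR

The reports alone may lose $\epsilon n$ units of information in every block. We use the unused slots to repair this loss.

Let $\lambda_j$ and $U_j$ be the LLR and the report of block $j$, and put

$$
S_j=\lambda_1+\dots+\lambda_j,\qquad Q_j=\lfloor S_j\rfloor,\qquad S_0=Q_0=0 .
$$

Choose two letters with different output laws. Let $J>0$ be the mutual information of the channel when they are used with equal probability, and let $r=\lfloor\gamma n/T\rfloor$. To every finite string of integers $q_{1:j}$ assign an independent, uniformly random word $\mathbf s(q_{1:j})$ of $r$ such letters. This assignment is the *tree code*. The FC knows it, and different SUs have independent codes.

**Algorithm 1 (procedure at an SU).**

1. Stay idle during block 1.
2. At the end of block $j$, compute $\lambda_j$ and $Q_j$.
3. During block $j+1$, send the report of Lemma 1 for block $j$, followed by $\mathbf s(Q_{1:j})$.

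The first block has no messages and each later block has at most $n/T$, so the rate limit is met.

To fix $n$, let $h(\lambda)=\log3+2\log(2+|\lambda|)$. Apply Lemma 1 with $\epsilon=\gamma J/(2T)$, and take $n$ so large that every SU satisfies

$$
rJ>\epsilon n+\mathsf E_i[h(\lambda_1)],\qquad i=0,1. \tag{8}
$$

This is possible because $\mathsf E_i[h(\lambda_1)]=O(\log n)$. In words, the tree code carries more information per block than the loss of the report plus the cost of describing the increment of $Q_j$.

### C. Fusion Rule

Let $V_j$ be the output produced by $\mathbf s(Q_{1:j})$. Let $w(\cdot|\mathbf s)$ be the density of the output under the word $\mathbf s$, relative to the output law under a uniformly random word. Given the code, the likelihood of the first $m$ descriptions from one SU is

$$
p_{i,m}=\sum_{q_{1:m}}\mathsf P_i(q_{1:m},U_{1:m})\prod_{j=1}^m w\big(V_j\,|\,\mathbf s(q_{1:j})\big). \tag{9}
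$$

Here $\mathsf P_i(\cdot,\cdot)$ is the joint probability mass function of $(Q_{1:m},U_{1:m})$, which does not depend on the code. Put $\Lambda_m=\log(p_{1,m}/p_{0,m})$. The FC stops at

$$
\hat{\mathcal S}=n(\mathcal M+1),\qquad
\mathcal M=\inf\{m:\bar\Lambda_m\notin(\log\beta,|\log\alpha|)\}, \tag{10}
$$

and selects $\mathsf H_1$ if the upper threshold is crossed.

For any fixed codes, $e^{\bar\Lambda_m}$ is a mean-one martingale under $\mathsf H_0$, and $e^{-\bar\Lambda_m}$ is one under $\mathsf H_1$. The maximal inequality gives (1).

## IV. Performance Analysis

**Definition 1.** Order-2 optimality is *attainable* if there are decentralized schemes satisfying (1) with $\mathsf E_i[\mathcal T]-\mathsf N_i=O(1)$ for $i=0,1$, whenever $\alpha,\beta\to0$ with $|\log\alpha|/|\log\beta|$ bounded away from zero and infinity.

### A. The Exact Condition for Order-2 Optimality

**Theorem 1.** *Suppose every SU satisfies (C), or feedback is available and every SU satisfies (F). There is a constant $c$, independent of $\alpha$ and $\beta$, such that for all $\alpha,\beta\in(0,1/2)$ some fixed choice of tree codes gives*

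$$
0\le\mathsf E_i[\hat{\mathcal S}]-\mathsf N_i\le c+\frac{\beta|\log\alpha|}{\bar I_1}+\frac{\alpha|\log\beta|}{\bar I_0},\qquad i=0,1. \tag{11}
$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Suppose there is no feedback and some SU violates (C), or there is feedback and some SU violates (F). Let $\alpha=e^{-\bar I_1\nu}$ and $\beta=e^{-\bar I_0\nu}$. There is $c>0$ such that, for all large $\nu$, every decentralized scheme satisfying (1) has*

$$
\max_{i=0,1}\big\{\mathsf E_i[\mathcal T]-\mathsf N_i\big\}\ge c\sqrt\nu .
$$

*Proof.* See Appendix B. ∎

When $\bar I_0=\bar I_1$, the error levels in Theorem 2 are simply $\alpha=\beta$.

Together, the theorems show that **order-2 optimality is attainable without feedback if and only if every SU satisfies (C), and with feedback if and only if every SU satisfies (F).** At the error levels of Theorem 2, the best excess delay is either $O(1)$ or $\Omega(\sqrt{|\log\alpha|})$.

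### B. Comparisons

The observation at the end of Section II gives the following.

**Corollary 1.** *With 1-bit messages and no feedback, order-2 optimality is attainable for every $T$ over ideal links. It remains attainable if each message is lost with a fixed probability less than one, or if bits are flipped but arrivals are always detected.*

The ideal case removes the term proportional to $|\log\alpha|$ from [4, Theorem 2] at every fixed message rate. It also covers the energy and Gaussian detectors of [4], whose LLRs are unbounded. The other two cases are erasure and binary symmetric models of the kind studied in [6].

For a link that is used periodically, the conditions have a closed form. Let $B=-\varphi(1/2)$ be the Bhattacharyya distance between $f_0$ and $f_1$.

**Corollary 2.** *Let $T$ be an integer. Suppose each SU sends one binary letter every $T$ samples over a channel with $d(+,-)=d(-,+)=D$. Without feedback, order-2 optimality is attainable if and only if every SU has*

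$$
D>T\Big(\max\{I_0,I_1\}+\tfrac12\min\{I_0,I_1\}-B\Big). \tag{12}
$$

*With feedback, the condition is $D>T\max\{I_0,I_1\}$.*

*Proof.* Regard $T$ consecutive samples as one. This multiplies $I_i$ and $B$ by $T$, and by (2) it changes the benchmark by $O(1)$. So we may take $T=1$, in which case all letters are admissible. The feedback claim and the case $D=\infty$ are immediate.

Let $\rho=\mathsf P(X_0\ne X_1)$. Then (3) reads $\rho D>\max\{I_0,I_1\}$. The largest value of the left side of (4) is $D(1-\rho+\rho\max\{\theta,1-\theta\})$. This is linear on each half of $[0,1]$, and $\psi$ is convex, so it suffices to check $\theta=0,\frac12,1$. The endpoints follow from (3), and the midpoint reads

$$
D-\tfrac12\rho D>\tfrac12(I_0+I_1)-B .
$$

A suitable $\rho\le1$ exists exactly when $D>\max\{I_0,I_1\}$ and (12) holds. Jensen's inequality gives $2B<\min\{I_0,I_1\}$, so (12) implies the other requirement. ∎

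*Remarks:*

- Feedback strictly lowers the threshold. For a Gaussian shift in mean we have $I_0=I_1=I$ and $B=I/4$. The thresholds are then $\frac54TI$ without feedback and $TI$ with it.
- At equality in (12), the weak forms of (3) and (4) hold. The proof of Lemma 1 still works, with $\gamma=0$ and $\tilde d=d$. An SPRT on the reports alone then has delay at most $|\log\alpha|/(\bar I_1-K\epsilon)+O(1)$ under $\mathsf H_1$ for every small $\epsilon$, and similarly under $\mathsf H_0$. Thus the ratio of delays can tend to one while, by Theorem 2, their difference diverges.
- The comparison with [4] is for fixed $T$, since the constant in (11) depends on $T$ and is not optimized. Our model also gives all parties the slot index, which the scheme of [4] does not need. In the setting of Corollary 2, the FC can count received letters instead.

## V. Numerical Example

Consider the Gaussian detector of [4] at a signal-to-noise ratio of 0 dB. The samples are complex Gaussian, with variance 1 under $\mathsf H_0$ and 2 under $\mathsf H_1$. Then

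$$
I_1=1-\log2,\qquad I_0=\log2-\tfrac12,\qquad B=\log\frac{3}{2\sqrt2}.
$$

Let each SU send one bit every $T=4$ samples over a binary symmetric channel with crossover probability $p<1/2$, so that $D=(1-2p)\log\frac{1-p}{p}$. The right side of (12) is about $1.378$.

Bounded excess delay is therefore attainable exactly when $p$ is below a critical value of about $0.133$, for any number of SUs. With feedback the critical value is about $0.149$.

## VI. Conclusion

We have characterized the reporting channels over which a decentralized sequential test can stay within a constant of the centralized delay, with and without feedback. Ideal links qualify with 1-bit messages at every rate, and so do all noisy links above an explicit threshold.

The result concerns attainability: we do not claim an efficient way to evaluate the sum (9). We have not determined the exact order of the excess delay on the threshold, and our converse uses the pathwise rate limit.

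## Appendix A

We prove Theorem 1. Probabilities include the random choice of the tree codes, and $c$ denotes constants independent of $\alpha,\beta$. We work under $\mathsf H_1$ and begin with one SU. Define

$$
\hat\lambda_j=\log\frac{\mathsf P_1^U(U_j)}{\mathsf P_0^U(U_j)},\qquad
\imath_j=\log w\big(V_j|\mathbf s(Q_{1:j})\big),\qquad
\xi_j=\lambda_j-\hat\lambda_j+h(\lambda_j)-\imath_j .
$$

The transmitted tree words belong to distinct strings, so they are i.i.d. and independent of the samples and the reports. Hence the pairs $(\lambda_j,\xi_j)$ are i.i.d.

These pairs have finite variance. Indeed, $\hat\lambda_j$ is bounded, $\imath_j\le r\log2$, and $\mathsf P_1(\imath_j<-u)\le e^{-u}$. Since $\mathsf E_1[\imath_j]=rJ$, inequalities (5) and (8) give $\mathsf E_1[\xi_j]<0$.

**Lemma 2.** *There are variables $Y_{j,m}\ge0$, $0\le j\le m$, depending only on this SU's samples, channel and code, such that $\mathsf E_1[Y_{j,m}\mid Q_{1:j},U_{1:j}]\le1$ and*

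$$
S_m-\Lambda_m\le1+\log\sum_{j=0}^m e^{\xi_{j+1}+\dots+\xi_m}\,Y_{j,m}. \tag{13}
$$

*Proof.* Keeping only the true string in (9) gives

$$
p_{1,m}\ge\Pi:=\mathsf P_1(Q_{1:m},U_{1:m})\,e^{\imath_1+\dots+\imath_m}.
$$

Write $p_{0,m}=\sum_{j=0}^m\Sigma_j$, where $\Sigma_j$ collects the strings whose longest common prefix with $Q_{1:m}$ has length $j$. Set

$$
Y_{j,m}=\frac{\Sigma_j}{\Pi}\,e^{S_m-1-\xi_{j+1}-\dots-\xi_m}.
$$

Then (13) holds, and it remains to bound the conditional mean.

Let $\mathcal F$ be generated by the samples, the reports, the transmitted tree words and their outputs. Given $\mathcal F$, the words assigned to strings off the true path are independent and uniform. Each corresponding factor $w$ therefore has conditional mean one. The reports after block $j$ are independent of the first $j$ blocks, so

$$
\mathsf E_1[\Sigma_j|\mathcal F]\le e^{\imath_1+\dots+\imath_j}\,\mathsf P_0(Q_{1:j},U_{1:j})\prod_{t=j+1}^m\mathsf P_0^U(U_t).
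$$

Since $0\le S_j-Q_j\le1$, a change of measure gives

$$
\mathsf P_0(Q_{1:j},U_{1:j})\le e^{-Q_j}\,\mathsf P_1(Q_{1:j},U_{1:j})\le e^{1-S_j}\,\mathsf P_1(Q_{1:j},U_{1:j}).
$$

Let $\mu(z)=\frac13(1+|z|)^{-2}$, whose sum over the integers is less than one. Since $|Q_t-Q_{t-1}|\le1+|\lambda_t|$, we have $e^{-h(\lambda_t)}\le\mu(Q_t-Q_{t-1})$. Substituting these bounds,

$$
\mathsf E_1[Y_{j,m}|\mathcal F]\le
\frac{\mathsf P_1(Q_{1:j},U_{1:j})}{\mathsf P_1(Q_{1:m},U_{1:m})}
\prod_{t=j+1}^m\mathsf P_1^U(U_t)\,\mu(Q_t-Q_{t-1}).
$$

The fraction is the reciprocal of the conditional probability of the continuation after block $j$. Averaging given $(Q_{1:j},U_{1:j})$ thus leaves a sum of the product over possible continuations. That sum is at most one. ∎

We need three standard facts. The walk $\bar S_m$ has drift $n\bar I_1>0$ and finite variance, so

$$
\sum_{m\ge0}\mathsf P_1(\bar S_m<x)\le\frac{x}{n\bar I_1}+c\quad(x\ge0),\qquad
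\sup_{x\in\mathbb R}\sum_{m\ge0}\mathsf P_1(x\le\bar S_m<x+1)\le c. \tag{14}
$$

For the first bound, the mean first passage time over $x$ is at most $x/(n\bar I_1)+c$ by [14]. The expected number of later visits below $x$ is at most $\sum_m\mathsf P_1(\bar S_m<0)$, which is finite by [15]. The second bound follows from the first by restarting the walk when it enters the interval.

The third fact is that a random walk with negative drift and finite variance has an integrable supremum [16].

**Lemma 3.** *For all $A\ge0$,*

$$
\sum_{m\ge0}\mathsf P_1(\bar\Lambda_m<A)\le \frac{A}{n\bar I_1}+c .
$$

*Proof.* Choose $0<\kappa\le1/(2K)$ so small that $\zeta^k_t=\xi^k_t+\kappa(1+|\bar\lambda_t|)$ has negative mean for every $k$. For $0\le\ell\le m$ define

$$
H_{m,\ell}=\sum_{k=1}^K\Big\lceil\max_{m-\ell\le j\le m}\sum_{t=j+1}^m\zeta^k_t\Big\rceil,\qquad
\Gamma^k_m=\sum_{j=0}^m e^{-\kappa(m-j)-\kappa|\bar Q_j-A|}\,Y^k_{j,m}.
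$$

The SUs are independent, so Lemma 2 gives $\mathsf E_1[Y^k_{j,m}|\bar Q_j]\le1$. Since $|\bar Q_j-\bar S_j|\le K$, the second bound in (14) yields

$$
\sum_m\mathsf P_1(\Gamma^k_m>1)\le\frac{e^{\kappa K}}{1-e^{-\kappa}}\sum_j\mathsf E_1\big[e^{-\kappa|\bar S_j-A|}\big]\le c. \tag{15}
$$

Suppose now that $\Gamma^k_m\le1$ for all $k$. Insert the inequality

$$
|\bar Q_j-A|\le K+|\bar S_m-A|+\sum_{t=j+1}^m|\bar\lambda_t|
$$

into (13) and sum over $k$. This gives

$$
\bar S_m-\bar\Lambda_m\le\tfrac32K+\tfrac12|\bar S_m-A|+H_{m,m}.
$$

If also $\bar\Lambda_m<A$, it follows that $\bar S_m<A'+2H_{m,m}$, where $A'=A+3K$. By (14) and (15), it remains to bound $\sum_m\mathsf P_1(A'\le\bar S_m<A'+2H_{m,m})$ by a constant.

The integers $H_{m,\ell}$ are nondecreasing in $\ell$, and $H_{m,0}=0$. The last event is therefore the union, over $1\le\ell\le m$, of

$$
\{A'+2H_{m,\ell-1}\le\bar S_m<A'+2H_{m,\ell}\}.
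$$

The triple $(H_{m,\ell-1},H_{m,\ell},\bar S_m-\bar S_{m-\ell})$ depends only on the last $\ell$ blocks. It is independent of $\bar S_{m-\ell}$, and its law is the same for all $m\ge\ell$. Condition on this triple and apply the second bound in (14). The sum of these probabilities over $m\ge\ell$ is then at most

$$
2c\,\big(\mathsf E_1[H_{\ell,\ell}]-\mathsf E_1[H_{\ell-1,\ell-1}]\big).
$$

Summing over $\ell$ gives at most $2c\sup_\ell\mathsf E_1[H_{\ell,\ell}]$. Reversing the order of the blocks shows that this is finite, because the walks with increments $\zeta^k_t$ have integrable suprema. ∎

*Proof of Theorem 1.* By (10), $\mathcal M$ is at most the number of indices $m\ge0$ with $\bar\Lambda_m<|\log\alpha|$. Lemma 3 gives

$$
\mathsf E_1[\hat{\mathcal S}]\le|\log\alpha|/\bar I_1+c .
$$

Under $\mathsf H_0$, negate all LLRs and replace $Q_j$ by $-Q_j-1$, which again lies within one unit below the running sum. The same argument gives $\mathsf E_0[\hat{\mathcal S}]\le|\log\beta|/\bar I_0+c$.

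By (2), the sum of the two excess delays, averaged over the codes, is at most the right side of (11) for a suitable $c$. Almost every fixed choice of codes defines a test satisfying (1), so both of its excess delays are nonnegative. A choice for which their sum is no larger than average satisfies (11). ∎

## Appendix B

We prove Theorem 2 by contradiction. If it fails, then by (2) there are schemes along a sequence $\nu\to\infty$ with

$$
\mathsf E_i[\mathcal T]\le\nu+o(\sqrt\nu),\qquad i=0,1.
$$

Let SU $k$ violate the relevant condition. By Section II-C, all divergences $d$ of its channel are finite. For a constant $M$ to be chosen later, put

$$
n=\lfloor\nu-M\sqrt\nu\rfloor,\qquad n'=n-\lceil\sqrt\nu\rceil,\qquad F_i=\{\mathcal T\le n,\ \delta=i\}.
$$

The first lemma says that the FC must stop early when the data are unusually favorable.

**Lemma 4.** *Both $\mathsf P_1(\{\bar L_{n'}\ge\bar I_1\nu\}\setminus F_1)$ and $\mathsf P_0(\{\bar L_{n'}\le-\bar I_0\nu\}\setminus F_0)$ tend to zero.*

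*Proof.* Let $\sigma$ be the first time that $\bar L_t\ge\bar I_1\nu-\nu^{1/4}$. A change of measure at $\mathcal T$ gives

$$
\mathsf P_1(\mathcal T<\sigma)\le\beta+e^{\bar I_1\nu-\nu^{1/4}}\alpha=\beta+e^{-\nu^{1/4}}.
$$

For a walk with positive drift and finite variance, $\mathsf E_1[\sigma^2]=O(\nu^2)$ [17, Ch. 3]. The Cauchy–Schwarz inequality then gives $\mathsf E_1[(\sigma-\mathcal T)^+]\to0$. Wald's identity gives $\mathsf E_1[\sigma]\ge\nu-\nu^{1/4}/\bar I_1$. Therefore $\mathsf E_1[(\mathcal T-\sigma)^+]=o(\sqrt\nu)$, and

$$
\mathsf P_1(\mathcal T>\sigma+\sqrt\nu)\to0 .
$$

On $\{\bar L_{n'}\ge\bar I_1\nu\}$ we have $\sigma\le n'$. Since $\beta\to0$, the first claim follows. The second is symmetric. ∎

By Markov's inequality, we can fix all the randomization of the scheme so that the two error probabilities and the two probabilities in Lemma 4 each grow by a factor of at most five. We do so from now on.

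Assume first that there is no feedback. The word $\mathbf X$ sent by SU $k$ in the first $n$ slots is then a function of its first $n$ samples. For words, write $d(\mathbf x,\mathbf x')=\sum_td(x_t,x'_t)$.

**Lemma 5.** *If $M$ is large enough, there is $p>0$ such that for all large $\nu$ there are sets of words $\mathcal G_0,\mathcal G_1$ with $\mathsf P_i(\mathbf X\in\mathcal G_i)\ge p$ and*

$$
\mathsf E_{1-i}\big[e^{-d(\mathbf x_i,\mathbf X)}\big]\le e^{-nI^k_i-\sqrt\nu}
\qquad\text{for all }\mathbf x_i\in\mathcal G_i,\ \ i=0,1. \tag{16}
$$

*Proof.* We treat $i=1$; the other case is symmetric. Put $L'_t=\bar L_t-L^k_t$ and $I'=\bar I_1-I^k_1$. By Chebyshev's inequality there is a constant $b$, independent of $M$, such that

$$
G=\{|L'_t-tI'|\le b\sqrt\nu\ \text{ for }t=n',n\}
$$

has $\mathsf P_1(G)\ge3/4$. Let

$$
G'=\{L^k_{n'}\ge\bar I_1\nu-n'I'+b\sqrt\nu\}.
$$

The threshold in $G'$ is $n'I^k_1+O(\sqrt\nu)$. The variable $l^k_1$ has positive variance, since the two laws are distinct and mutually absolutely continuous. By the central limit theorem, $\mathsf P_1(G')$ is bounded away from zero.

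The events $G$ and $G'$ are independent, and together they imply $\bar L_{n'}\ge\bar I_1\nu$. By Lemma 4,

$$
\mathsf P_1(F_1\cap G\mid G')\ge3/4-o(1).
$$

Let $g(\mathbf x)$ be the probability of $F_1\cap G$ when channel $k$ is fed $\mathbf x$ and the other SUs operate under $\mathsf H_1$. Set $\mathcal G_1=\{\mathbf x:g(\mathbf x)\ge1/2\}$. The last display gives $\mathsf P_1(\mathbf X\in\mathcal G_1\mid G')\ge1/2-o(1)$, which proves the first claim.

Changing the measure of the other SUs gives

$$
\mathsf E_0[g(\mathbf X)]=\mathsf E_0\big[e^{L'_n}\mathbf 1_{F_1\cap G}\big]
\le5\alpha\, e^{nI'+b\sqrt\nu}
\le5e^{-nI^k_1-(M\bar I_1-b)\sqrt\nu}. \tag{17}
$$

Now let $\mathbf x_1\in\mathcal G_1$ and let $\mathbf x$ be any word. Under input $\mathbf x_1$, the log-ratio of the output laws of $\mathbf x_1$ and $\mathbf x$ has mean $d(\mathbf x_1,\mathbf x)$ and variance at most $vn$. It exceeds its mean by more than $2\sqrt{vn}$ with probability at most $1/4$. A change of measure on channel $k$ therefore gives

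$$
g(\mathbf x)\ge\tfrac14\,e^{-d(\mathbf x_1,\mathbf x)-2\sqrt{vn}}. \tag{18}
$$

Combining (17) and (18) proves (16) for large $\nu$, provided $M\bar I_1>b+2\sqrt v+1$. ∎

*Proof of Theorem 2.* Draw $\mathbf x_0$ and $\mathbf x_1$ independently, where $\mathbf x_i$ has the law of $\mathbf X$ under $\mathsf H_i$ conditioned on $\mathcal G_i$. By (16) and Markov's inequality, each of the events

$$
d(\mathbf x_1,\mathbf x_0)\le nI^k_1,\qquad d(\mathbf x_0,\mathbf x_1)\le nI^k_0
$$

has probability at most $e^{-\sqrt\nu}/p$. For large $\nu$, fix a pair for which neither occurs.

Let $f_i^{(n)}$ be the joint density of the first $n$ samples of SU $k$. For every $\theta\in[0,1]$, Hölder's inequality and (16) give

$$
\int\big(f_0^{(n)}\big)^{\theta}\big(f_1^{(n)}\big)^{1-\theta}
e^{-\theta d(\mathbf x_1,\mathbf X)-(1-\theta)d(\mathbf x_0,\mathbf X)}
<e^{-n(\theta I^k_1+(1-\theta)I^k_0)}.
$$

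Without the exponential factor, the integral equals $e^{n\varphi(\theta)}$. Hence some value $\mathbf x$ of $\mathbf X$ satisfies

$$
\theta\,d(\mathbf x_1,\mathbf x)+(1-\theta)\,d(\mathbf x_0,\mathbf x)>n\psi(\theta).
$$

Each of the three words contains at most $n/T$ messages. Their letters at a uniformly random position are thus admissible and satisfy (3) and (4). The law of $(X_0,X_1)$ does not depend on $\theta$. So SU $k$ satisfies (C), a contradiction.

With feedback, the samples of SU $k$ determine a *strategy* $\mathbf X$, which maps past channel outputs to the next letter. The proof of Lemma 5 is unchanged through (17), with strategies in place of words.

Under a strategy $\mathbf x_1\in\mathcal G_1$, the log-ratio of the output laws of $\mathbf x_1$ and $\mathbf x$ is $\sum_td(x_{1,t},x_t)$ plus a martingale of variance at most $vn$. Both strategies obey the rate limit along every output sequence, so this sum is at most $nd_{\max}$. Thus (18) holds with $nd_{\max}$ in place of $d(\mathbf x_1,\mathbf x)$.

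Combining this with (17) gives $nd_{\max}\ge nI^k_1+\sqrt\nu$. The same holds for $I^k_0$. So SU $k$ satisfies (F), again a contradiction. ∎

## References

[1] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, 1948.

[2] Y. Mei, "Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] Y. Yilmaz, G. V. Moustakides and X. Wang, "Cooperative sequential spectrum sensing based on level-triggered sampling," arXiv:1111.5046.

[5] Y. Yilmaz and X. Wang, "Sequential distributed detection in energy-constrained wireless sensor networks," arXiv:1301.6307.

[6] Y. Yilmaz, G. V. Moustakides and X. Wang, "Channel-aware decentralized detection via level-triggered sampling," arXiv:1205.5906.

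[7] S. Sreekumar and D. Gündüz, "Distributed hypothesis testing over a noisy channel: Error-exponents trade-off," arXiv:1908.07521.

[8] Y. H. Ling and J. Scarlett, "Optimal rates of teaching and learning under uncertainty," arXiv:2104.06565.

[9] S. Borade, B. Nakiboğlu and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[11] M. E. Hellman, "Convolutional source encoding," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

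[14] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[15] P. L. Hsu and H. Robbins, "Complete convergence and the law of large numbers," *Proc. Nat. Acad. Sci. USA*, vol. 33, 1947.

[16] J. Kiefer and J. Wolfowitz, "On the characteristics of the general queueing process, with applications to random walk," *Ann. Math. Statist.*, vol. 27, 1956.

[17] A. Gut, *Stopped Random Walks*, 2nd ed. Springer, 2009.
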